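\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
{\bf\Large Sequencing under renewal failures: shortest task first is within a constant factor of the best fixed sequence, and matches it at double speed}
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A batch of tasks of known lengths is processed in a fixed sequence on a machine that fails at random, and every failure forces the current task to restart. The uptime--repair cycles are independent and identically distributed, and work begins at the start of a cycle. Good sequences were known for this problem only in special cases. We prove that shortest processing time first (SPT) is near-optimal for every uptime distribution under which the batch can be completed. On a machine twice as fast, the expected makespan of SPT is at most that of the best fixed sequence on the original machine, and no smaller speed suffices. At equal speeds, SPT is within a factor $3$ of the best fixed sequence if repairs are instantaneous, and within a factor $4$ for arbitrary repair times of finite mean. The same bounds hold for expected flow time. In contrast, other sequences can be worse by an unbounded factor, SPT need not be exactly optimal even when the failure rate is nonincreasing, and no polynomial-time algorithm achieves a factor below $3/2$ unless $\mathrm{P}=\mathrm{NP}$.
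\end{abstract}

\section{Problem Description and Literature Review}

We consider a batch of tasks that must be run one at a time, in an order fixed beforehand, on a machine that fails at random. A failure destroys the work done on the current task, which is attempted again from its beginning once the machine is repaired. This is the {\it preempt-repeat} model. The aim is to choose the order so that the expected time to finish the batch, or expected makespan, is small.

With Poisson failures and instantaneous repairs the order is immaterial. There are two standard ways to leave the Poisson model: the failure rate may depend on calendar time, or on the time since the last repair. Zhu, Paul and Aytug \cite{ZPA25} study the first. They give sufficient conditions on a non-homogeneous Poisson process for shortest processing time first (SPT) or longest processing time first (LPT) to be optimal, and they measure the cost of a wrong order by simulation. The second leads to a renewal process of failures, a case they describe as notoriously hard. We take up their two questions in this case. How good are the simplest sequencing rules, and how much can a wrong order cost?

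Exact results for renewal failures all require special structure. Adiri et al.\ \cite{ABFK89} prove that SPT minimizes flow time when there is a single breakdown with a concave distribution function, and expected flow time when the uptimes are exponential. Further results for exponential uptimes are in \cite{BFMK90,Fro91}. As summarized in \cite{ZPA25}, Kasap et al.\ \cite{KAP06,KAP08} show that LPT minimizes the expected makespan of two tasks when the uptime density is increasing, and Aytug and Paul \cite{AP12} show that SPT is optimal for any number of tasks when the uptime is a mixture of exponentials. Such mixtures form a subclass of the decreasing failure rate (DFR) distributions.

When the uptimes are constant, the problem is bin packing, and processing a sequence amounts to running the Next Fit algorithm. Baker and Coffman \cite{BC81} determine the asymptotic ratio of Next Fit on a decreasing list, and Fisher \cite{Fis88} shows that a list and its reverse use equally many bins. For constant uptimes and repair times, Ji, He and Cheng \cite{JHC07} show that the makespan can be approximated within a factor $2$, and within no smaller factor unless $\mathrm{P}=\mathrm{NP}$. We know of no earlier constant-factor guarantee, for any polynomial-time algorithm, that covers all uptime distributions.

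Two other lines of work are close in spirit. Epstein et al.\ \cite{ELM12} construct one sequence whose weighted flow time is near-optimal for every pattern of breakdowns, in a model where interrupted work is kept. B\"ohm et al.\ \cite{BJSV17} consider adversarial failures that do destroy work. They give an adaptive algorithm for the total length of completed tasks that is $3$-competitive, and $1$-competitive at speed $4$, up to an additive term depending on the task lengths. Neither result compares fixed sequences in the preempt-repeat model. The idea of judging a simple rule by the extra speed it needs is due to Kalyanasundaram and Pruhs \cite{KP00}.

\medskip
\noindent{\bf Real-world settings:} Renewal failures arise whenever a repair restores the original condition, as when a cutting tool is replaced, a server is rebooted, or a dropped connection is reopened. The uptime distribution may then combine early failures with wear-out, and it is often poorly estimated. A sequencing rule that does not use this distribution is therefore especially useful.

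\medskip
\noindent{\bf Technical challenges:} Three familiar methods fail here. First, an interchange argument cannot show that sorting always helps, because SPT need not be optimal even for DFR uptimes (Proposition~\ref{prop:dfr}). Second, the volume argument of bin packing bounds all sequences at once, whereas with random uptimes some sequences are worse than others by an unbounded factor. Third, we cannot compare SPT with a scheduler who knows the failure times. Even a scheduler who merely reacts to failures can beat every fixed sequence by an unbounded factor (Proposition~\ref{prop:gaps}). We therefore need a lower bound that uses the fact that the competing sequence is fixed.

\medskip
\noindent{\bf Summary of Results:} Assume that the uptime--repair cycles are i.i.d., that the mean repair time is finite, that work starts with a fresh cycle, and that the longest task can be completed. Our main result, Theorem~\ref{thm:main}, needs no further assumption. It states that SPT at speed $2$ has expected makespan no larger than that of any fixed sequence at speed $1$. At equal speeds SPT is within a factor $3$ of the best fixed sequence without repair times, and within a factor $4$ with them. There are no additive terms. The speed $2$ is best possible. We do not know whether the factors $3$ and $4$ are, but neither can be lowered below $2$.

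The main tool is a removal inequality (Lemma~\ref{lem:removal}). It says that one free uptime, spent in both directions from any task of a sequence, saves at least one up period on average.

\section{Analysis and Results}\label{sec:analysis}

We first fix the model and derive a formula for the expected makespan. We apply it to two tasks, and then turn to general batches. Proofs are given in the Appendix.

Let $(U_k,D_k)$, $k\ge1$, be i.i.d.\ copies of a pair $(U,D)$ of finite nonnegative random variables with $\E[D]<\infty$. Starting at time $0$, the machine is up for time $U_1$, under repair for time $D_1$, up for time $U_2$, and so on. The repair time $D$ may depend on the uptime $U$ before it. The case $D\equiv0$ is the convention of \cite{ZPA25}. A task that ends exactly at a failure counts as completed, and we write
\[
S(x):=\Prob(U\ge x).
\]
The task lengths are $0<a_1\le\cdots\le a_n$. We assume throughout that $S(a_n)>0$, since otherwise the batch is never finished.

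A {\it list} is a finite sequence $\pi=(p_1,\ldots,p_m)$ of lengths in $(0,a_n]$. It is processed from left to right without idling. Put $P_{i:j}:=p_i+\cdots+p_j$, and define
\begin{align*}
M(\pi)&:=\text{the expected makespan of $\pi$},\\
N(\pi)&:=\text{the expected number of up periods used by $\pi$, including the last one}.
\end{align*}
Both are $0$ for the empty list. We write $\pi/s$ for the list with every length divided by $s$. Thus $M(\pi/s)$ is the expected makespan on a machine of speed $s$ with the same failure process. For $x\ge0$, let $\pi^{-x}$ be obtained from $\pi$ by deleting its longest final segment of total length at most $x$.

\begin{lemma}\label{lem:basic}
Let $\pi$ be a nonempty list, and let $v_i$ be the expected number of up periods that begin with $i$ as the first unfinished task.

(i) We have $N(\pi)=\sum_i v_i$ and
\begin{equation}\label{eq:v}
\sum_{i\le j}v_iS(P_{i:j})=1,\qquad j=1,\ldots,m.
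\end{equation}
Moreover, $N(\pi)$ is unchanged when $\pi$ is reversed.

(ii) The function $x\mapsto N(\pi^{-x})$ is nonincreasing, and
\begin{equation}\label{eq:M}
M(\pi)=\int_0^\infty S(x)N(\pi^{-x})\,dx+\E\big[D\,N(\pi^{-U})\big].
\end{equation}
If $D$ is independent of $U$, the last term equals $\E[D](N(\pi)-1)$.
\end{lemma}

For constant uptimes, the reversal property in (i) is the theorem of Fisher \cite{Fis88}.

\subsection{Two Tasks}

Two tasks can be handled explicitly. We include the calculation only as an illustration; compare \cite{KAP06,KAP08}. Let $a<b$, and let $D$ be independent of $U$. By \eqref{eq:v},
\[
N(a,b)=N(b,a)=\frac1{S(a)}+\frac1{S(b)}-\frac{S(a+b)}{S(a)S(b)},
\]
and \eqref{eq:M} then gives
\[
M(a,b)-M(b,a)=\frac{\big(S(b)-S(a+b)\big)\int_a^bS(x)\,dx-\big(S(a)-S(b)\big)\int_b^{a+b}S(x)\,dx}{S(a)S(b)}.
\]
If $U$ has a density with failure rate $h$, the numerator is
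\[
\int_a^b\int_b^{a+b}\big(h(y)-h(x)\big)S(x)S(y)\,dy\,dx .
\]
So SPT is optimal for two tasks when $h$ is nonincreasing, and LPT is optimal when $h$ is nondecreasing.

Together with \cite{AP12}, this suggests that SPT might be optimal for every batch under DFR uptimes. That is false.

\begin{proposition}\label{prop:dfr}
Let $D\equiv0$, and let $U$ have failure rate $\lambda+\epsilon$ on $[0,6)$ and $\lambda$ on $[6,\infty)$. Consider $m$ tasks of length $2$ and $m$ tasks of length $3$. There exist $\epsilon,\lambda>0$ such that, for all large $m$, the sequence $(2,3,2,3,\ldots)$ has a strictly smaller expected makespan than SPT.
\end{proposition}

\subsection{$n$ Tasks}

Although SPT is not always optimal, it is never far from optimal.

\begin{theorem}\label{thm:main}
Let $\sigma=(a_1,\ldots,a_n)$ be the SPT sequence, and let $\pi$ be any ordering of the same tasks. For every law of $(U,D)$ with $S(a_n)>0$ and $\E[D]<\infty$:

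(i) $M(\sigma/2)\le M(\pi)$;

(ii) $M(\sigma)\le4M(\pi)$;

(iii) if $D\equiv0$, then $M(\sigma)\le3M(\pi)$.
\end{theorem}

The proof rests on two lemmas. For the first, mark one task of a list $\pi$, and call it the {\it anchor}. Let $b$ be its length. For $u\ge0$, delete every task $i$ such that the segment of $\pi$ from $i$ to the anchor, with both ends included, has total length at most $u$. Keep the other tasks in their order, and call the resulting list $\pi[u]$. If $u<b$, nothing is deleted. If $u\ge b$, we delete the anchor and at most $u-b$ units of work on each side of it, hence at most $2u-b$ units in all.

\begin{lemma}[Removal inequality]\label{lem:removal}
For every nonempty list $\pi$ and every choice of anchor,
\[
N(\pi)\ge1+\E\big[N(\pi[U])\big].
\]
\end{lemma}

When the anchor is the first task, this holds with equality, by conditioning on the first uptime. The point of the lemma is that the anchor may be anywhere. We can therefore take an arbitrary sequence apart by always anchoring at its longest remaining task. This procedure can be compared with LPT on each sample path, which leads to the second lemma.

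\begin{lemma}\label{lem:compare}
Let $\delta=(d_1,\ldots,d_m)$ be a list with $d_1\ge\cdots\ge d_m$, and put $L_j:=d_1+\cdots+d_j$. Let $\pi_1,\ldots,\pi_q$ be lists, and let $V(t)$ be the total length of all their tasks of length at least $t$. Assume $V(d_1)>0$.

(i) If $V(d_j)\ge L_j-d_1$ for all $j$, then $N(\delta/2)\le\sum_{l}N(\pi_l)$.

(ii) If $V(d_j)\ge3L_j-2d_1$ for all $j$, then $N(\delta)\le\sum_{l}N(\pi_l)$.
\end{lemma}

Reversal turns these bounds for LPT into bounds for SPT. Theorem~\ref{thm:main} follows by applying them to each list $\sigma^{-x}$ in \eqref{eq:M}. The direction of sorting matters only at this step, because the final segment of SPT consists of the longest tasks.

The guarantees extend to all completion times and, with a small loss, to LPT. Let $M_k(\pi)$ be the expected time at which the $k$th task of $\pi$ is completed.

\begin{theorem}\label{thm:flow}
Let $\sigma$, $\pi$ and $(U,D)$ be as in Theorem~\ref{thm:main}. Put $\rho=3$ if $D\equiv0$, and $\rho=4$ otherwise.

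(i) For every $k$, $M_k(\sigma/2)\le M_k(\pi)$ and $M_k(\sigma)\le\rho M_k(\pi)$. The same bounds therefore hold for the expected flow time $\sum_kM_k$.

(ii) If $D$ is independent of $U$, the expected makespan of LPT is at most $(\rho+1)M(\pi)$.
\end{theorem}

\begin{remark}
SPT does not use the law of $(U,D)$, while the competing sequence may be tailored to it. By averaging, the bounds for SPT remain true when this law is itself drawn at random, even if the competitor is told which law was drawn.
\end{remark}

\subsection{Lower Bounds}

Our next result shows that the speed in Theorem~\ref{thm:main}(i) cannot be reduced, and that a constant loss at equal speeds cannot be avoided.

\begin{proposition}\label{prop:sharp}
Let $D\equiv0$.

(i) For every $s\in[1,2)$ there is a batch, with $U\equiv1$, for which $M(\sigma/s)>\min_\pi M(\pi)$.

(ii) For every $c<2$ there is a batch, with $U\equiv1$, for which $M(\sigma)>c\min_\pi M(\pi)$.

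(iii) Let $c<3/2$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a sequence with expected makespan at most $c\min_\pi M(\pi)$, even if $U$ takes only two values.
\end{proposition}

\section{Examples and Discussion}

Table~\ref{table1} collects the bounds. With or without repair times, no polynomial-time algorithm can have a guarantee smaller than half the one proved here for SPT, unless $\mathrm{P}=\mathrm{NP}$.

\begin{table}[htbp]
\centering
\begin{footnotesize}
\begin{tabular}{l|c|c|c}
\hline
 & \textbf{SPT,} & \textbf{SPT,} & \textbf{Polynomial algorithms,}\\
 & \textbf{upper bound} & \textbf{lower bound} & \textbf{lower bound if $\mathrm{P}\ne\mathrm{NP}$}\\
\hline
Speed needed to match the optimum & 2 & 2 & --\\
Ratio without repair times & 3 & 2 & $3/2$\\
Ratio with repair times & 4 & 2 & 2 \ \cite{JHC07}\\
\hline
\end{tabular}
\end{footnotesize}
\caption{Worst-case expected makespan, relative to the best fixed sequence.}
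\label{table1}
\end{table}

In the four-task simulations of \cite{ZPA25}, a wrong order costs between about $5$ and $33$ percent. Under renewal failures this cost has no bound, so the guarantee for SPT is not shared by arbitrary sequences. The restriction to fixed competitors is also essential. Call a policy {\it adaptive} if, after each failure or completion, it may choose any unfinished task using only the past.

\begin{proposition}\label{prop:gaps}
Let $D\equiv0$, and let $c>0$ be arbitrary.

(i) There are a two-valued uptime, a batch with two task lengths, and an ordering $\pi$ of the batch such that $M(\pi)>cM(\sigma)$.

(ii) There are a bounded uptime, a batch, and an adaptive policy whose expected makespan is less than $\frac1c\min_\pi M(\pi)$.
\end{proposition}

The first example shows why sorting helps. A long task may have to wait for a rare long uptime. When that uptime arrives, it should be spent on the other tasks that need it, and a sorted sequence keeps these tasks together. A badly mixed sequence spends it on short tasks and then has to wait again.

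\section{Conclusions}

For a batch of known tasks under preempt-repeat renewal failures, sorting by length is near-optimal among fixed sequences, whatever the uptime distribution. Doubling the speed of the machine makes up for both ignorance of that distribution and the difficulty of finding the best order, and no smaller increase in speed suffices for SPT.

At equal speeds, the worst-case ratio of SPT lies between $2$ and $3$ without repair times, and between $2$ and $4$ with them. Its exact value remains open. It is also open whether the comparison at double speed holds in the stochastic order.

\begin{thebibliography}{BFMK90}

\bibitem[ABFK89]{ABFK89}
I.~Adiri, J.~Bruno, E.~Frostig, and A.H.G.~Rinnooy Kan.
\newblock Single machine flow-time scheduling with a single breakdown.
\newblock {\em Acta Informatica}, 26:679--696, 1989.

\bibitem[AP12]{AP12}
H.~Aytug and A.~Paul.
\newblock Sequencing jobs on a non-Markovian machine with random disruptions.
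\newblock {\em IIE Transactions}, 44(8):671--680, 2012.

\bibitem[BC81]{BC81}
B.S.~Baker and E.G.~Coffman, Jr.
\newblock A tight asymptotic bound for next-fit-decreasing bin-packing.
\newblock {\em SIAM Journal on Algebraic and Discrete Methods}, 2(2):147--152, 1981.

\bibitem[BFMK90]{BFMK90}
J.~Birge, J.B.G.~Frenk, J.~Mittenthal, and A.H.G.~Rinnooy Kan.
\newblock Single-machine scheduling subject to stochastic breakdowns.
\newblock {\em Naval Research Logistics}, 37:661--677, 1990.

\bibitem[BJSV17]{BJSV17}
M.~B\"ohm, {\L}.~Je\.z, J.~Sgall, and P.~Vesel\'y.
\newblock On packet scheduling with adversarial jamming and speedup.
\newblock arXiv:1705.07018, 2017.

\bibitem[ELM$^+$12]{ELM12}
L.~Epstein, A.~Levin, A.~Marchetti-Spaccamela, N.~Megow, J.~Mestre, M.~Skutella, and L.~Stougie.
\newblock Universal sequencing on an unreliable machine.
\newblock {\em SIAM Journal on Computing}, 41(3):565--586, 2012.

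\bibitem[Fis88]{Fis88}
D.C.~Fisher.
\newblock Next-fit packs a list and its reverse into the same number of bins.
\newblock {\em Operations Research Letters}, 7(6):291--293, 1988.

\bibitem[Fro91]{Fro91}
E.~Frostig.
\newblock A note on stochastic scheduling on a single machine subject to breakdown -- the preemptive repeat model.
\newblock {\em Probability in the Engineering and Informational Sciences}, 5:349--354, 1991.

\bibitem[JHC07]{JHC07}
M.~Ji, Y.~He, and T.C.E.~Cheng.
\newblock Single-machine scheduling with periodic maintenance to minimize makespan.
\newblock {\em Computers \& Operations Research}, 34(6):1764--1770, 2007.

\bibitem[KAP06]{KAP06}
N.~Kasap, H.~Aytug, and A.~Paul.
\newblock Minimizing makespan on a single machine subject to random breakdowns.
\newblock {\em Operations Research Letters}, 34(1):29--36, 2006.

\bibitem[KAP08]{KAP08}
N.~Kasap, H.~Aytug, and A.~Paul.
\newblock Erratum to ``Minimizing makespan on a single machine subject to random breakdowns''.
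\newblock {\em Operations Research Letters}, 36:140, 2008.

\bibitem[KP00]{KP00}
B.~Kalyanasundaram and K.~Pruhs.
\newblock Speed is as powerful as clairvoyance.
\newblock {\em Journal of the ACM}, 47(4):617--643, 2000.

\bibitem[ZPA25]{ZPA25}
L.~Zhu, A.~Paul, and H.~Aytug.
\newblock Sequencing, task failures, and capacity when failures are driven by a non-homogeneous Poisson process.
\newblock arXiv:2506.06900, 2025.

\end{thebibliography}

\newpage
\appendix

\section{Technical Proofs}

\subsection{Proofs of Lemma~\ref{lem:basic} and Lemma~\ref{lem:removal}}

\noindent{\bf Proof of Lemma~\ref{lem:basic}}
(i) Whether period $k$ begins with $i$ as the first unfinished task is determined by $U_1,\ldots,U_{k-1}$. This event is therefore independent of $(U_k,D_k)$. On this event, a task $j\ge i$ is completed in period $k$ if and only if $U_k\ge P_{i:j}$. Since $S(a_n)>0$, task $j$ is almost surely completed in exactly one period. Summing over $k$ and $i$ gives \eqref{eq:v}. In particular $0\le v_i\le1/S(p_i)$. The identity $N(\pi)=\sum_iv_i$ is immediate.

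Let $Q$ be the upper triangular matrix with $Q_{ij}=S(P_{i:j})$ for $i\le j$. Its diagonal is positive, so it is invertible, and \eqref{eq:v} reads $v^{\top}Q=\one^{\top}$. Define $w_j$ in the same way as $v_j$, but with the list processed from right to left. The same argument gives $Qw=\one$. Hence
\begin{equation}\label{eq:Q}
N(\pi)=\sum_iv_i=\one^{\top}Q^{-1}\one=\sum_jw_j,
\end{equation}
which proves the reversal property. We record for later use that $v,w\ge0$, that $v_i$ depends only on $p_1,\ldots,p_i$, and that $w_j$ depends only on $p_j,\ldots,p_m$.

(ii) The list $\pi^{-x}$ is the initial segment formed by the tasks $i$ with $P_{i:m}>x$. Therefore
\[
N(\pi^{-x})=\sum_iv_i\one\{P_{i:m}>x\},
\]
which is nonincreasing in $x$. A cycle that begins at task $i$ contributes $\min(U,P_{i:m})+D\one\{U<P_{i:m}\}$ to the makespan. Thus
\begin{equation}\label{eq:Mv}
M(\pi)=\sum_iv_i\left(\int_0^{P_{i:m}}S(x)\,dx+\E\big[D\one\{U<P_{i:m}\}\big]\right),
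\end{equation}
and \eqref{eq:M} follows. Finally, \eqref{eq:v} with $j=m$ gives $\E[N(\pi^{-U})]=\sum_iv_i(1-S(P_{i:m}))=N(\pi)-1$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:removal}}
We begin with a formula for the concatenation $(X,Y)$ of two lists. For a task $i$ of $X$, let $x_i$ be the total length of $i$ and the tasks after it in $X$. For a task $j$ of $Y$, let $y_j$ be the total length of $j$ and the tasks before it in $Y$. Let $v$ be the vector in \eqref{eq:Q} for $X$, and let $w$ be the vector in \eqref{eq:Q} for $Y$. With $R_{ij}:=S(x_i+y_j)$, the matrix of the concatenation satisfies
\[
\begin{pmatrix}Q_X&R\\0&Q_Y\end{pmatrix}^{-1}
=\begin{pmatrix}Q_X^{-1}&-Q_X^{-1}RQ_Y^{-1}\\0&Q_Y^{-1}\end{pmatrix}.
\]
By \eqref{eq:Q},
\begin{equation}\label{eq:concat}
N(X,Y)=\sum_iv_i+\sum_jw_j-\sum_{i,j}v_iw_jS(x_i+y_j).
\end{equation}
This also holds if $X$ or $Y$ is empty.

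Now write $\pi=(X,b,Y)$, where $b$ is the anchor, and set
\[
\alpha:=\sum_iv_iS(x_i+b),\qquad\beta:=\sum_jw_jS(y_j+b).
\]
By \eqref{eq:v}, the vector $v$ of the list $(X,b)$ is that of $X$ followed by the entry $(1-\alpha)/S(b)$. Applying \eqref{eq:concat} to $(X,b)$ and $Y$, we get
\begin{equation}\label{eq:before}
N(\pi)=\frac{(1-\alpha)(1-\beta)}{S(b)}+\sum_iv_i+\sum_jw_j-\sum_{i,j}v_iw_jS(x_i+b+y_j).
\end{equation}

Let $u\ge b$. Then $\pi[u]=(X_u,Y_u)$, where $X_u$ consists of the tasks $i$ with $u<x_i+b$, and $Y_u$ consists of the tasks $j$ with $u<y_j+b$. Since $X_u$ is an initial segment of $X$ and $Y_u$ is a final segment of $Y$, the remaining tasks keep their values $v_i$ and $w_j$. The segment of $\pi[u]$ from $i\in X_u$ to $j\in Y_u$ has length at most $x_i+b+y_j$, and $S$ is nonincreasing. Hence \eqref{eq:concat} gives
\begin{align}
N(\pi[u])\le{}&\sum_iv_i\one\{u<x_i+b\}+\sum_jw_j\one\{u<y_j+b\}\nonumber\\
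&-\sum_{i,j}v_iw_jS(x_i+b+y_j)\one\{u<b+\min(x_i,y_j)\}.\label{eq:after}
\end{align}

Subtract \eqref{eq:after} from \eqref{eq:before}, put $u=U$, multiply by $\one\{U\ge b\}$, and take expectations. Since $\pi[u]=\pi$ for $u<b$, we obtain
\[
N(\pi)-\E[N(\pi[U])]\ge(1-\alpha)(1-\beta)+\alpha+\beta-\sum_{i,j}v_iw_jS(x_i+b+y_j)\,S\big(b+\min(x_i,y_j)\big).
\]
The first three terms add up to $1+\alpha\beta$. Moreover $S(x_i+b+y_j)\le S(b+\max(x_i,y_j))$, so the last sum is at most
\[
\sum_{i,j}v_iw_jS(x_i+b)S(y_j+b)=\alpha\beta.
\]
Therefore $N(\pi)-\E[N(\pi[U])]\ge1$.
\hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:compare}}

\noindent{\bf Proof of Lemma~\ref{lem:compare}}
We run the following deletion process on the lists $\pi_1,\ldots,\pi_q$. At step $k$, if any task remains, take as anchor a longest task in all the current lists, breaking ties by a fixed rule. Replace the list $\pi'$ containing it by $\pi'[U_k]$. Let $T$ be the number of steps until all lists are empty.

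Let $\Phi_k\ge0$ be the sum of the values of $N$ over the lists after $k$ steps. The anchor at step $k$ is determined by $U_1,\ldots,U_{k-1}$. Lemma~\ref{lem:removal} therefore gives $\E[\Phi_{k-1}-\Phi_k]\ge\Prob(T\ge k)$. Summing over $k$,
\begin{equation}\label{eq:T}
\E[T]\le\Phi_0=\sum_lN(\pi_l).
\end{equation}

Using the same uptimes $U_1,U_2,\ldots$, process the list $\delta/2$ in case (i), and the list $\delta$ in case (ii). As long as this list is unfinished after $k$ periods, let $j_k$ be its first unfinished task. Thus $j_0=1$.

\medskip
\noindent{\it Claim. If the list is unfinished after $k$ periods, then a task of length at least $d_{j_k}$ remains after $k$ steps of the deletion process.}

\medskip
The claim implies that the list uses at most $T$ periods, so the lemma follows from \eqref{eq:T}. We prove the claim by induction on $k$.

Let $r_t$ be the total length deleted at step $t$, and let $R_k:=r_1+\cdots+r_k$. If $R_k=0$, the claim follows from $V(d_1)>0$. This covers $k=0$. If $R_k>0$, it suffices to prove that $R_k<V(d_{j_k})$.

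Consider a step $t\le k$ with $r_t>0$, and write $i=j_{t-1}$ and $j=j_t$. By the induction hypothesis, the anchor at step $t$ has length $b\ge d_i$. Since something was deleted,
\begin{equation}\label{eq:step}
U_t\ge b\ge d_i,\qquad r_t\le2U_t-b\le2U_t-d_i.
\end{equation}

(i) Tasks $i,\ldots,j$ of $\delta/2$ did not all fit in period $t$. Hence $2U_t<d_i+L_j-L_i$, and \eqref{eq:step} gives $r_t<L_j-L_i$. Sum over the steps with $r_t>0$. As $L_{j_t}$ is nondecreasing in $t$, we get
\[
R_k<L_{j_k}-d_1\le V(d_{j_k}).
\]

(ii) Now $U_t<d_i+L_j-L_i$, and \eqref{eq:step} gives $r_t<2(L_j-L_i)+d_i$. Since $U_t\ge d_i$, task $i$ of $\delta$ is completed in period $t$. So the indices $i$ arising from different steps with $r_t>0$ are distinct and smaller than $j_k$. The corresponding lengths $d_i$ add up to at most $L_{j_k}$. Therefore
\[
R_k<2(L_{j_k}-d_1)+L_{j_k}=3L_{j_k}-2d_1\le V(d_{j_k}).
\]
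This proves the claim in both cases.
\hfill$\Box$

\subsection{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:flow}}

\noindent{\bf Proof of Theorem~\ref{thm:main}}
Let $B_h$ be the total length of the $h$ longest tasks, with $B_0=0$. For $x\ge B_n$, both $\sigma^{-x}$ and $\pi^{-x}$ are empty. Fix $0\le h<n$, and put
\[
\delta=(d_1,\ldots,d_{n-h}):=(a_{n-h},\ldots,a_1),\qquad c:=d_1=B_{h+1}-B_h.
\]
For every $x\in[B_h,B_{h+1})$, the list $\sigma^{-x}$ is the reverse of $\delta$. By Lemma~\ref{lem:basic}(i), $N(\sigma^{-x})=N(\delta)$ and $N(\sigma^{-x}/2)=N(\delta/2)$.

For $z\in[0,c)$, let $\pi_z:=\pi^{-(B_h+z)}$, and let $V_z(t)$ be the total length of its tasks of length at least $t$. The $h+j$ longest tasks of the batch all have length at least $d_j$, and their total length is $B_h+L_j$. In passing from $\pi$ to $\pi_z$ we delete a total length of at most $B_h+z$. Hence $V_z(d_j)\ge L_j-z$. For $j=1$ this bound is positive, so $\pi_z$ contains a task of length at least $c$. Altogether,
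\begin{equation}\label{eq:V}
V_z(d_j)\ge\max(L_j-z,\ c)\qquad\text{for all $j$}.
\end{equation}

(i) By \eqref{eq:V}, Lemma~\ref{lem:compare}(i) applies to the single list $\pi_z$. As $h$ and $z$ are arbitrary, $N(\sigma^{-x}/2)\le N(\pi^{-x})$ for all $x\ge0$. Since $(\sigma/2)^{-x}=\sigma^{-2x}/2$, it follows that
\[
N\big((\sigma/2)^{-x}\big)\le N(\pi^{-2x})\le N(\pi^{-x}),\qquad x\ge0.
\]
Substituting into \eqref{eq:M} gives $M(\sigma/2)\le M(\pi)$.

(ii) By \eqref{eq:V}, $4V_z(d_j)\ge3(L_j-c)+c=3L_j-2c$. So Lemma~\ref{lem:compare}(ii) applies to four copies of $\pi_z$, and $N(\sigma^{-x})\le4N(\pi^{-x})$ for all $x\ge0$. Substituting into \eqref{eq:M} gives $M(\sigma)\le4M(\pi)$.

(iii) For $0<z<c$, consider the three lists $\pi_z,\pi_z,\pi_{c-z}$. By \eqref{eq:V},
\[
2V_z(d_j)+V_{c-z}(d_j)\ge3L_j-c-z\ge3L_j-2c.
\]
With $f(z):=N(\pi_z)$, Lemma~\ref{lem:compare}(ii) gives $N(\delta)\le2f(z)+f(c-z)$. Averaging over $z$,
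\[
N(\delta)\le\frac3c\int_0^cf(z)\,dz.
\]
Both $f(z)$ and $S(B_h+z)$ are nonincreasing in $z$. Chebyshev's integral inequality therefore yields
\begin{align*}
\int_{B_h}^{B_{h+1}}S(x)N(\sigma^{-x})\,dx
&\le\frac3c\int_0^cf(z)\,dz\int_0^cS(B_h+z)\,dz\\
&\le3\int_0^cS(B_h+z)f(z)\,dz
=3\int_{B_h}^{B_{h+1}}S(x)N(\pi^{-x})\,dx.
\end{align*}
Summing over $h$ and using \eqref{eq:M} with $D\equiv0$ gives $M(\sigma)\le3M(\pi)$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:flow}}
(i) Fix a sample path. A task of length $p$ whose predecessor ends at time $t$ is completed at the least $t'\ge t+p$ such that $[t'-p,t']$ lies in a single closed up period. This time is nondecreasing in $t$ and in $p$. By induction, the makespan of a list is nondecreasing in each task length.

Let $\pi'$ consist of the first $k$ tasks of $\pi$, and let $\sigma'$ be their SPT ordering. Then $(a_1,\ldots,a_k)\le\sigma'$ coordinatewise. By Theorem~\ref{thm:main} applied to these $k$ tasks,
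\[
M_k(\sigma)\le M(\sigma')\le\rho M(\pi')=\rho M_k(\pi).
\]
In the same way, $M_k(\sigma/2)\le M(\sigma'/2)\le M_k(\pi)$.

(ii) Let $A:=a_1+\cdots+a_n$. For any ordering $\pi'$ of the batch, \eqref{eq:Mv} can be written as
\[
M(\pi')=N(\pi')\int_0^AS(x)\,dx+\E[D](N(\pi')-1)-\sum_iv_i\int_{P_{i:n}}^AS(x)\,dx.
\]
The last sum lies between $0$ and $A\sum_iv_iS(P_{i:n})=A$. The other terms are the same for SPT and LPT, by the reversal property. So the expected makespan of LPT is at most $M(\sigma)+A\le\rho M(\pi)+M(\pi)$.
\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:sharp}}

\noindent{\bf Proof of Proposition~\ref{prop:sharp}}
(i) Choose $0<\epsilon<1-s/2$ and an integer $m>s/\epsilon$. Take $m$ tasks of length $\epsilon$ and $m$ tasks of length $1-\epsilon$. Alternating the two lengths gives makespan $m$. Under SPT at speed $s$, the short tasks need time $m\epsilon/s>1$, so no long task is completed in the first period. Each long task needs time $(1-\epsilon)/s>1/2$, so no two of them are completed in the same period. The makespan therefore exceeds $m$.

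(ii) For $0<\epsilon<1$ we have $M(\epsilon,1)=2$ and $M(1,\epsilon)=1+\epsilon$. Let $\epsilon\to0$.

(iii) We adapt the standard reduction from {\sc Partition} to bin packing. Take an instance with integers $a_i$ of sum $2B$. After doubling the integers and discarding trivial instances, we may assume that $2\le a_i\le B$. Fix a rational $\epsilon>0$ with $2c(1+\epsilon)<3$. Let $U=B$ with probability $p$ and $U=1$ otherwise, where $(1-p)/p=B/\epsilon$.

Periods of length $1$ complete nothing. A sequence $\pi$ thus needs a deterministic number $\kappa(\pi)\ge2$ of periods of length $B$, and $\kappa(\pi)=2$ is attainable if and only if a partition exists. Each long period is preceded by $B/\epsilon$ short ones on average, so
\[
\kappa(\pi)B/\epsilon\le M(\pi)\le(1+\epsilon)\kappa(\pi)B/\epsilon.
\]
If a partition exists, a $c$-approximate sequence has $M(\pi)<3B/\epsilon$, and hence $\kappa(\pi)=2$. Computing $\kappa$ for the output of the algorithm would therefore decide {\sc Partition}.
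\hfill$\Box$

\subsection{Proofs of Proposition~\ref{prop:dfr} and Proposition~\ref{prop:gaps}}

We first evaluate long periodic lists.

\begin{lemma}\label{lem:long}
Let $D\equiv0$, and let $S$ decay at least exponentially. Let $\pi$ consist of a fixed number of blocks, each of which repeats a fixed finite pattern of lengths. Attach a fixed number to each position of each pattern, and write $z_j$ for the number attached to task $j$. Suppose that, in the infinite repetition of each pattern,
\[
\sum_{j\ge i}S(P_{i:j})z_j=1\qquad\text{for every $i$}.
\]
Then $M(\pi)=\E[U]\sum_jz_j+O(1)$, uniformly in the numbers of repetitions.
\end{lemma}

For a block of tasks of equal length $a$, the hypothesis holds with $z_j=1/\sum_{k\ge1}S(ka)=1/\E\lfloor U/a\rfloor$.

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:long}}
Let $a_1$ and $a_n$ be the smallest and largest lengths. Since $v^\top Q=\one^\top$, we have
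\[
N(\pi)-\sum_jz_j=\sum_iv_i\big(1-(Qz)_i\big).
\]
If task $i$ is followed by $\ell$ tasks in its own block, then $|1-(Qz)_i|=O\big(\sum_{k>\ell}S(ka_1)\big)$. This decays geometrically in $\ell$. As $0\le v_i\le1/S(a_n)$, we get $N(\pi)=\sum_jz_j+O(1)$.

Next, $\pi^{-x}$ omits at most $x/a_1$ tasks, so $0\le N(\pi)-N(\pi^{-x})\le x/(a_1S(a_n))$. By \eqref{eq:M}, $M(\pi)=\E[U]N(\pi)+O(1)$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:dfr}}
We have $S(x)=e^{-6\epsilon}e^{-\lambda x}(1+\psi(x))$, where $\psi(x):=e^{\epsilon\max(6-x,0)}-1$. For fixed $\epsilon$, as $\lambda\to0$,
\[
G(x,d):=e^{6\epsilon}\sum_{k\ge0}S(x+kd)=\frac1{\lambda d}+\frac12-\frac xd+\sum_{k\ge0}\psi(x+kd)+O(\lambda).
\]
By Lemma~\ref{lem:long}, the expected makespan of SPT is $me^{6\epsilon}\E[U]\gamma_1+O(1)$ as $m\to\infty$, where
\[
\gamma_1=\frac1{G(2,2)}+\frac1{G(3,3)}=5\lambda+c_1(\epsilon)\lambda^2+O(\lambda^3)
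\]
and
\[
c_1(\epsilon)=\frac{13}2-4\big(\psi(2)+\psi(4)\big)-9\psi(3)=\frac{13}2-51\epsilon+O(\epsilon^2).
\]
For the alternating sequence it is $me^{6\epsilon}\E[U]\gamma_2+O(1)$, where $\gamma_2=\zeta_2+\zeta_3$ and
\[
\zeta_2G(2,5)+\zeta_3G(5,5)=1,\qquad\zeta_2G(5,5)+\zeta_3G(3,5)=1.
\]
For $x\in\{2,3,5\}$ put $g_x:=\frac12-\frac x5+\psi(x)$, so that $G(x,5)=\frac1{5\lambda}+g_x+O(\lambda)$. Then
\[
g_2+g_3-2g_5=1+5\epsilon+O(\epsilon^2),\qquad g_2g_3-g_5^2=-\frac{13}{50}+\frac9{10}\epsilon+O(\epsilon^2).
\]
For small $\epsilon$ and $\lambda$ the system is nonsingular, and solving it gives
\[
\gamma_2=\left(\frac1{5\lambda}+\frac{g_2g_3-g_5^2}{g_2+g_3-2g_5}+O(\lambda)\right)^{-1}=5\lambda+c_2(\epsilon)\lambda^2+O(\lambda^3),
\]
where
\[
c_2(\epsilon)=-25\,\frac{g_2g_3-g_5^2}{g_2+g_3-2g_5}=\frac{13}2-55\epsilon+O(\epsilon^2).
\]
Choose $\epsilon$ so small that $c_2(\epsilon)<c_1(\epsilon)$, and then $\lambda$ so small that $\gamma_2<\gamma_1$. The alternating sequence is then better than SPT for all large $m$.
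\hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:gaps}}
(i) Fix an integer $m>c$. Let $U=2m$ with probability $p$, and $U=1$ otherwise. Take $m$ tasks of length $2$ and $2m^2$ tasks of length $1$. In $\pi$, let each long task be followed by $2m$ unit tasks. Then each long task needs its own period of length $2m$, so $M(\pi)\ge N(\pi)-1\ge m/p-1$.

Under SPT the unit tasks take at most $2m^2$ periods, and the next long period finishes whatever remains. By \eqref{eq:M},
\[
M(\sigma)\le\E[U]N(\sigma)\le(1+2mp)(2m^2+1/p).
\]
Hence $\liminf_{p\to0}M(\pi)/M(\sigma)\ge m>c$.

(ii) Fix an integer $K>6c$. Let $U$ take the values $u_k:=2^{k+1}-1$, $0\le k<K$, with $S(u_k)=4^{-k}$. Let $m$ be a multiple of $4^K$, and take $m4^{-k}$ tasks of length $2^k$ for each $0\le k<K$. We have $\lfloor u_l/2^k\rfloor=0$ for $l<k$, and $\lfloor u_l/2^k\rfloor=2^{l-k+1}-1$ for $l\ge k$. Thus
\[
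\E\lfloor U/2^k\rfloor=\sum_{l=k}^{K-1}2^{l-k}4^{-l}\le2\cdot4^{-k}.
\]
By Lemma~\ref{lem:long}, $M(\sigma)\ge\E[U]Km/2-O(1)$ as $m\to\infty$. Theorem~\ref{thm:main}(iii) then gives
\[
\min_\pi M(\pi)\ge\E[U]Km/6-O(1).
\]

Now consider the policy that, in each up period, attempts one unfinished task of each remaining length in increasing order, and repeats this until the machine fails. As long as tasks of length $2^k$ remain, one of them is completed in every period with $U\ge u_k$. They are therefore all finished within $Z_k$ periods, where $Z_k$ is the number of periods until $m4^{-k}$ such uptimes have occurred. This variable has mean $m$ and variance $O(m)$, so
\[
\E\big[\max_kZ_k\big]\le m+\sum_k\E|Z_k-m|=m+O(\sqrt m).
\]
By Wald's identity, the expected makespan of the policy is at most $\E[U](m+O(\sqrt m))$. Since $K/6>c$, the result follows for large $m$.
\hfill$\Box$

\end{document}
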